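# A DIRECT PROOF OF THE PROTOTYPE ERROR BOUND FOR EXACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The test-time adaptation method EXACT builds class prototypes by weighting unlabeled features with the product of two Sinkhorn assignments. Its main theoretical result bounds the expected error of these prototypes. The existing proof uses the variational characterization of entropic optimal transport, constructs a competing transport plan, and compares normalized prototype weights with those of true-label sample means. We show that none of these steps is needed. One entrywise inequality, obtained by taking column maxima, controls the assignments. One identity for weighted means then controls all prototypes, including those of absent classes. The proof is self-contained and gives the original constants under the original assumptions. It also extends the bound to nonuniform class probabilities.

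## 1 INTRODUCTION

A frozen classifier can be adapted to a target distribution by estimating one feature prototype per class from unlabeled observations (Iwasawa & Matsuo, 2021). EXACT (Anonymous, 2026) estimates these prototypes with Sinkhorn assignments. Its analysis has two propositions. The first is the classical coupon-collector calculation. The second is the main result and the subject of this note. For $N$ observations from $C$ equally likely classes, it bounds the average prototype error by terms of order $\sqrt{C/N}$, plus terms for the score margins, temperatures, and marginal errors.

Two difficulties shape the original proof. The column sums of a Sinkhorn assignment need not match the true class counts, so the label matrix is modified before the two are compared. In addition, the true-label sample means have random denominators that may vanish, so the proof conditions on class counts and changes the class weighting. This suggests a question: *can the assignments be compared directly with the labels, and the prototypes directly with the population means?*

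Both comparisons are possible. This note makes three contributions:

- We bound the assignment error by summing an entrywise inequality, with no optimality theorem or auxiliary transport plan.
- We bound the prototype error through one identity, with no comparison of normalized weights, conditioning, or case distinction for absent classes.
- We show that the same argument covers class imbalance at the cost of one explicit additive term.

## 2 RELATED WORK

**Error of Sinkhorn-Based Estimates.** The closest work is Proposition 2 of Anonymous (2026, Appendix A.1.3), which contains the only earlier proof of the bound that we know. Its assignment step combines entropic optimality (Cuturi, 2013) with a correction of marginals, following the same pattern as Altschuler et al. (2017, Theorem 1). We keep its plan of bounding assignments before prototypes. We also keep its hinge-loss comparison, its product inequality, and its variance bound for class frequencies, all of which are proved again below. In a related direction, Shin et al. (2024) study the classification error of transport-based predictions under a misspecified label distribution.

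**Dual Potentials.** The column maximum used below is, up to sign, the classical $c$-transform (Peyré & Cuturi, 2019), and our assignment step is an explicit form of weak duality. It is standard that a $c$-transform inherits oscillation bounds from the cost. It is also standard that Sinkhorn entries bounded by one give feasible dual potentials; see, for example, Kamenetsky (2026, Theorem 2). Dvurechensky et al. (2018, Lemmas 1–2) bound the range of Sinkhorn potentials and center them at their midpoint before pairing them with a marginal error. We use the same centering. Their range bound depends on the smallest marginal, whereas the range of the column maxima does not.

**Estimating Equations.** Studying an estimator through the equation it solves is the usual approach to Z-estimators (van der Vaart, 1998, Chapter 5). Our prototype identity applies this idea to a weighted mean. The contribution here is the use of these familiar tools to remove the intermediate constructions from the proof.

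## 3 METHOD

### 3.1 Problem Setup and Overview

Let $(\hat x_i,z_i,y_i)$, $i=1,\dots,N$, be i.i.d., with unit features $\hat x_i\in\mathbb R^D$, logits $z_i\in\mathbb R^C$, and labels $y_i\in\{1,\dots,C\}$, where $C\ge2$. All norms are Euclidean. Set

$$
p_c=\Pr(y_i=c)>0,\qquad \nu_c=\mathbb E[\hat x_i\mid y_i=c],\qquad Y_{ic}=\mathbf 1\{y_i=c\},\qquad f_c=\frac1N\sum_iY_{ic}.
$$

EXACT uses the scores $M^z_{ic}=z_{ic}$ and $M^w_{ic}=\hat x_i^\top\hat w_c$, where the $\hat w_c$ are fixed unit vectors. For $q\in\{z,w\}$ and a temperature $\tau_q>0$, its assignments satisfy

$$
P^q_{ic}=u^q_i\,e^{M^q_{ic}/\tau_q}\,v^q_c,\qquad u_i^q,v_c^q>0,\qquad \sum_cP^q_{ic}=1. \tag{1}
$$

The scalings may depend on the whole sample, and no convergence is assumed. The weights and prototypes are

$$
\omega_{ic}=P^z_{ic}P^w_{ic}>0,\qquad \pi_c=\frac{\sum_i\omega_{ic}\hat x_i}{\sum_i\omega_{ic}}. \tag{2}
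$$

Since $\pi_c$ and $\nu_c$ are averages of unit vectors, both have norm at most one. Sections 3.2 and 3.3 give the two observations behind the proof, and Sec. 3.4 combines them.

### 3.2 Column Maxima of the Scores

Fix $q$ and omit it from the notation. Absorb the row scaling into the scores and take column maxima:

$$
S_{ic}=M_{ic}+\tau\log u_i,\qquad h_c=\max_iS_{ic}.
$$

Then $P_{ic}=v_ce^{S_{ic}/\tau}$. The number $v_ce^{h_c/\tau}$ is an entry of $P$, so it is at most one. Hence $h_c+\tau\log P_{ic}\le S_{ic}\le h_c$, which gives

$$
M_{i,y_i}-M_{ic}=S_{i,y_i}-S_{ic}\le h_{y_i}-h_c-\tau\log P_{ic}. \tag{3}
$$

If every row of $M$ has range at most $R$, then so does $h$. Indeed, maximizing $S_{ic}\le S_{ic'}+R$ over $i$ gives $h_c\le h_{c'}+R$.

### 3.3 An Identity for Soft-Weighted Prototypes

By Eq. (2), $\sum_i\omega_{ic}(\hat x_i-\pi_c)=0$. Expanding the right-hand side therefore verifies

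$$
p_c(\pi_c-\nu_c)=
\underbrace{\frac1N\sum_i(\omega_{ic}-Y_{ic})(\hat x_i-\pi_c)}_{\text{assignment error}}
+\underbrace{\frac1N\sum_i\big(Y_{ic}\hat x_i-p_c\nu_c\big)}_{\text{sampling error}}
+\underbrace{(p_c-f_c)\,\pi_c}_{\text{frequency error}}. \tag{4}
$$

This identity holds whether or not class $c$ has been observed.

### 3.4 The Prototype Error Bound

**Proposition 1** (Prototype error; Anonymous, 2026, Proposition 2)**.** *Let $p_c=1/C$ and let Eq. (1) hold. For $q\in\{z,w\}$, suppose that $\max_cM^q_{ic}-\min_cM^q_{ic}\le R_q<\infty$ almost surely. Fix $\gamma_q>0$, write $(t)_+=\max\{t,0\}$, and set*

$$
g^q_i=M^q_{i,y_i}-\max_{c\ne y_i}M^q_{ic},\qquad
\mathcal L_q=\mathbb E[(\gamma_q-g_i^q)_+],\qquad
\varepsilon^{\rm SK}_q=\frac12\sum_c\Big|\frac1N\sum_iP^q_{ic}-\frac1C\Big|.
$$

*Then $\mathbb E\big[\frac1C\sum_c\|\pi_c-\nu_c\|\big]\le\min\{2,\mathcal B_N\}$, where*

$$
\mathcal B_N=\sqrt{\frac CN}+\Big(1+\sum_q\frac{R_q}{\gamma_q}\Big)\sqrt{\frac{C-1}N}
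+2\sum_q\frac{\mathcal L_q+\tau_q\log C+R_q\,\mathbb E[\varepsilon_q^{\rm SK}]}{\gamma_q}. \tag{5}
$$

*Proof.* The bound $2$ follows from $\|\pi_c\|,\|\nu_c\|\le1$. Put $e_q=\frac1N\sum_i(1-P^q_{i,y_i})$ and $\Delta=\frac12\sum_c|f_c-p_c|$.

*Assignments.* Fix $q$ and omit it. For all $i$ and $c$,

$$
\gamma(1-Y_{ic})-(\gamma-g_i)_+\le M_{i,y_i}-M_{ic},
$$

because the left side is at most $0$ when $c=y_i$ and at most $g_i$ otherwise. Apply Eq. (3), multiply by $P_{ic}/N$, and sum over $i$ and $c$. Each row of $P$ is a probability vector and so has entropy at most $\log C$. With $s_c=\frac1N\sum_iP_{ic}$, we obtain

$$
\begin{aligned}
\gamma e-\frac1N\sum_i(\gamma-g_i)_+
&\le\tau\log C+\sum_ch_c(f_c-s_c)\\
&\le\tau\log C+\frac R2\sum_c|f_c-s_c|
\;\le\;\tau\log C+R(\Delta+\varepsilon^{\rm SK}).
\end{aligned}\tag{6}
$$

For the second inequality, $\sum_c(f_c-s_c)=0$ allows us to subtract the midpoint of the range of $h$, leaving coefficients in $[-R/2,R/2]$. The third is the triangle inequality with $p_c=1/C$.

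*Prototypes.* For a fixed row, write $a=P^z_{i,y_i}$ and $b=P^w_{i,y_i}$. Then

$$
\sum_c|\omega_{ic}-Y_{ic}|=1-ab+\sum_{c\ne y_i}P^z_{ic}P^w_{ic}\le1-ab+(1-a)(1-b)=(1-a)+(1-b). \tag{7}
$$

Since $\|\hat x_i-\pi_c\|\le2$, the norms of the assignment errors in Eq. (4) sum to at most $2(e_z+e_w)$. Each sampling error is a centered average of $N$ i.i.d. vectors with $\mathbb E\|Y_{ic}\hat x_i\|^2=p_c$, so its mean squared norm is at most $p_c/N$. The norms of the frequency errors sum to at most $2\Delta$, and $\operatorname{Var}(f_c)=p_c(1-p_c)/N$. By Cauchy–Schwarz,

$$
\mathbb E\sum_cp_c\|\pi_c-\nu_c\|\le2\sum_q\mathbb E[e_q]+\sum_c\sqrt{\frac{p_c}N}+2\,\mathbb E[\Delta],
\qquad
2\,\mathbb E[\Delta]\le\sum_c\sqrt{\frac{p_c(1-p_c)}N}. \tag{8}
$$

For $p_c=1/C$, the two sums of square roots equal $\sqrt{C/N}$ and $\sqrt{(C-1)/N}$. Substituting the expectation of Eq. (6) gives exactly $\mathcal B_N$. □

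The accompanying bound on prototype directions follows as well. Suppose that $\nu_{\min}=\min_c\|\nu_c\|>0$ and that every $\pi_c$ is nonzero almost surely. Then

$$
\|\nu_c\|\big(1-\cos(\pi_c,\nu_c)\big)=\|\nu_c\|-\|\pi_c\|+\frac{\pi_c^\top(\pi_c-\nu_c)}{\|\pi_c\|}\le2\|\pi_c-\nu_c\|.
$$

Thus $\mathbb E\big[\frac1C\sum_c(1-\cos(\pi_c,\nu_c))\big]\le\min\{2,\,2\mathcal B_N/\nu_{\min}\}$, which is Eq. (46) of Anonymous (2026).

## 4 ANALYSIS

### 4.1 Comparison with the Original Proof

Table 1 lists the steps that have been removed. Beyond algebra, Sec. 3 uses only the triangle and Cauchy–Schwarz inequalities, the variance of an i.i.d. average, and the entropy bound $\log C$.

Table 1: Steps of the original proof and their replacements. Equation numbers in the left column refer to Anonymous (2026).

| Original step | Replacement |
|---|---|
| Invoke entropic optimality of $P^q$ under its achieved marginals | Entries of $P^q$ are at most one |
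| Construct a competing plan by moving mass in $Y$, then bound its cost (Eq. 42) | Column maxima have range at most $R_q$ |
| Introduce true-label means and condition on class counts (Eqs. 23–25, 45) | Variance of one i.i.d. average |
| Introduce normalized weights and their deviation $d_c$ (Eqs. 35–38) | Identity (4) |
| Prove the normalization estimate $N_cd_c\le\sum_i\lvert\omega_{ic}-Y_{ic}\rvert$ | Not needed |
| Restrict to observed classes, then change the class weights (Eq. 44) | Contained in identity (4) |

The column maxima are what allow the short argument to keep the full hypotheses. The usual potentials $\tau\log v_c$ can have arbitrarily large range, since Eq. (1) permits any positive $v$. The range of $h$ is at most $R$ for every such scaling.

### 4.2 Class Imbalance and the Scope of the Bound

Uniform class probabilities were used only in the last inequality of Eq. (6) and in evaluating the sums in Eq. (8).

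**Proposition 2** (Prototype error under class imbalance)**.** *Allow arbitrary $p_c>0$, keep the other assumptions of Proposition 1, and let $\delta=\frac12\sum_c|p_c-1/C|$. Then*

$$
\mathbb E\sum_cp_c\|\pi_c-\nu_c\|\le\min\Big\{2,\ \mathcal B_N+2\delta\sum_q\frac{R_q}{\gamma_q}\Big\}. \tag{9}
$$

*Proof.* The triangle inequality now gives $\frac12\sum_c|f_c-s_c|\le\Delta+\delta+\varepsilon^{\rm SK}$, which adds $R\delta$ to Eq. (6). Eq. (8) is unchanged. By Cauchy–Schwarz, $\sum_c\sqrt{p_c}\le\sqrt C$ and

$$
\sum_c\sqrt{p_c(1-p_c)}\le\sqrt{C\Big(1-\sum_cp_c^2\Big)}\le\sqrt{C-1}.
$$

The same substitution as before proves the claim. □

Eq. (9) weights classes by their probabilities, so it says little about an individual rare class. As in the balanced case, the margin, temperature, and marginal terms may remain positive as $N$ grows. Neither proposition asserts consistency.

## 5 CONCLUSION

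We proved the prototype error bound for EXACT from an entrywise inequality and an identity for weighted means. The argument preserves every assumption and constant while dispensing with transport optimality, marginal correction, and true-label sample means. It also quantifies the effect of using balanced assignments on an imbalanced target distribution.
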